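# Annealing with Steered Proposals: Hajek's Threshold and the Critical Step Size of GO-POLARS

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Oriented Polar Random Search (GO-POLARS) with cooling draws its direction around the negative gradient and accepts by the Metropolis rule, with no Hastings correction. Gao studied a finite-state model of it. We treat the algorithm in continuous space, within a larger class of searches whose proposals may depend on the entire past.

We prove that Hajek's critical depth decides convergence in two settings. The first has a continuous objective on a compact metric space, with proposal densities bounded above and below on fixed symmetric neighbourhoods. The second has a smooth objective on a convex polytope or a ball. There the steps vanish but have length at least $\gamma_t$, with $\sum\gamma_t=\infty$, and the directional bias $\kappa_t\ge1$ and temperature $T_t$ satisfy $\kappa_tT_t/\gamma_t\to0$. The criterion covers every schedule decreasing to zero whose cooling constant differs from the critical depth. It needs neither reversibility nor non-degenerate minima.

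We also show that the condition on the step size is sharp. For GO-POLARS with $T_t\sim c/\log t$ and vanishing, non-summable steps, suppose that $\kappa_tT_t/\gamma_t$ has a limit in $[0,\infty]$. The algorithm then finds the global minimum of every smooth objective of critical depth below $c$ if and only if that limit is zero. For a fixed angular law, the critical step size is therefore of order $1/\log t$.

# Chapter 1. Introduction

Descent methods use local information efficiently, but they stop in the first well they meet. Simulated Annealing can leave any well, but its proposals ignore the slope. It is natural to combine them by steering the proposals and leaving the acceptance rule alone.

GO-POLARS, due to Li, Lee and Chew [1], steers by concentrating a random direction around the negative gradient. Gao [2] added a Metropolis acceptance rule and a cooling schedule. The convergence theorem in [2] concerns a finite state space with a unique optimum, and its schedule depends on all the values of the objective. That thesis closes by asking for a more practical schedule and for a study of the trade-off between exploration and exploitation.

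## 1.1 In pursuit of a threshold

A finite model cannot decide whether steering is safe. On a fixed finite graph, a bounded bias changes the probability of each simple path by a bounded factor. In continuous space a climb can be divided into arbitrarily many moves, and the bias acts on each of them.

A rough comparison suggests what to expect. The acceptance rule charges about $h/T$, in logarithmic probability, for a climb of height $h$. A direction law of concentration $\kappa$ charges about $\kappa/\gamma$ for each unit of distance travelled against it in steps of length $\gamma$. The first charge measures the depth of a well and the second its width. The search should therefore prefer deep wells when $\kappa T/\gamma$ is small.

We prove that this is the correct threshold. Write $f^*=\min f$ and let $d^*$ be the critical depth. Define the *cooling constant* of a non-increasing schedule $T_t\to0$ by

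$$c=\inf\Big\{h>0:\ \sum_t e^{-h/T_t}<\infty\Big\}\in[0,\infty].\tag{1.1}$$

The main results are as follows.

1. **Steering preserves Hajek's threshold** (Theorem 3.12). In both settings described in the abstract, and for every admissible history-dependent proposal rule, $f(X_t)\to f^*$ in probability if $c>d^*$. Convergence fails if $c<d^*$.

2. **Steering preserves the error exponent** (Theorem 3.12). If also $T_t\sim c/\log t$ with $c>d^*$, then $P(f(X_t)>f^*+h)\le t^{-h/c+o(1)}$. On a connected space, for $0<h<\min(c,\max f-f^*)$, no admissible rule achieves a better exponent.

3. **Shorter steps defeat GO-POLARS** (Chapter 4). Suppose the steps vanish and are not summable. If $T_t\sim c/\log t$ and $\kappa_tT_t/\gamma_t$ has a finite positive limit, there are smooth objectives of arbitrarily small depth on which the search settles in a wrong well from every starting point. If $\gamma_t\log t/\kappa_t\to0$, no temperature sequence gives convergence on a smooth objective with a non-global well in the interior.

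## 1.2 Contents of this paper

Chapter 2 reviews earlier work and the ideas we borrow. Chapter 3 defines the two settings and proves the convergence criterion. Chapter 4 gives the examples of failure and deduces the step-size threshold. Chapter 5 states what remains open. A geometric lemma is proved in the Appendix.

# Chapter 2. Survey of Literature

## 2.1 Convergence on finite spaces

Hajek [3] proved that annealing with a fixed, irreducible, weakly reversible proposal matrix converges exactly when $\sum_t e^{-d^*/T_t}=\infty$. Faigle and Kern [4] allowed the matrix to vary, with its non-zero entries bounded below, and showed that the stationary distributions concentrate on the optima. Gao [2] starts from their result.

Tsitsiklis [5] characterized the convergent schedules for finite Markov chains whose transition probabilities are known only in order of magnitude. We therefore claim no novelty for finite Markov chains.

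Connors and Kumar [6] showed that orders of recurrence balance across every cut of a finite graph. For annealing, they deduced that order plus cost is constant on each connected set of recurrent states. Our Proposition 3.10 develops their idea of balance across a cut. In continuous space the cut must be replaced by a slab that avoids the stationary points, and crossings of the slab must be controlled under arbitrary steering. We also use the language of path costs from Freidlin and Wentzell [7].

## 2.2 Convergence on continuous spaces

Holley, Kusuoka and Stroock [8] identified the critical constant for reversible diffusions. Haario and Saksman [9] and Del Moral and Miclo [10] treated Markovian annealing on general state spaces. Gelfand and Mitter [11] treated Metropolis algorithms with shrinking, centred Gaussian steps.

Bélisle [12] and Gerber and Bornn [13] allow non-symmetric proposals, which in [13] may vary with time. Their densities are bounded below on the whole domain, so the search never has to cross a barrier.

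Uncorrected steering also appears in learned optimizers such as that of Correia, Worrall and Bondesan [14], who appeal to irreducibility for convergence. Chapter 4 shows that accessibility of all regions is not sufficient when the steps shrink.

We know of no earlier result that gives the critical depth for local, history-dependent, uncorrected proposals in continuous space, or that locates the step size at which gradient orientation destroys convergence.

Our geometric input, Proposition 3.9, is a variant of Sard's theorem. Results of this kind are known in weak KAM theory; see Fathi, Figalli and Rifford [15, Theorem 1.2]. We include a short proof of the version we need.

# Chapter 3. Steered Annealing and Convergence Properties

A search that depends on its past has no quasi-stationary distribution to follow, so we study its occupation measure instead. Section 3.2 gives three local estimates. Section 3.3 turns them into global bounds at nearly constant temperature, and Section 3.4 lets the temperature fall.

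## 3.1 Set-up of steered annealing

The algorithm has the following ingredients.

1. A compact metric space $S$ and a continuous objective $f$. We write $S^*$ for its set of global minimizers and $\Omega=\max f-f^*$.
2. Deterministic temperatures $T_t>0$.
3. A measurable rule assigning to each history the law of a candidate $Y_t$. The history $\mathcal F_t$ contains $X_0,\dots,X_t$ and any other information or randomness used so far. Conditions on the rule are required for every history.

It proceeds as follows.

1. Fix $X_0\in S$.
2. At time $t$, draw $Y_t$ according to the rule.
3. Using a fresh coin, set $X_{t+1}=Y_t$ with probability $\exp\{-(f(Y_t)-f(X_t))_+/T_t\}$. Otherwise set $X_{t+1}=X_t$.
4. Repeat from step 2 at time $t+1$.

We call such a process a *search*.

**Definition 3.1 (Model I: fixed neighbourhoods).** Let $\mu$ be a probability measure of full support on $S$. Let $N\subset S\times S$ be open and symmetric and contain the diagonal, and suppose that any two points are joined by finitely many $N$-steps. Write $N(x)=\{y:(x,y)\in N\}$. Given $\mathcal F_t$, the candidate has a sub-probability density $q_t$ with respect to $\mu$ such that

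$$\varepsilon\,\mathbf 1_{N(X_t)}\le q_t\le\varepsilon^{-1}\,\mathbf 1_{N(X_t)}$$

for a fixed $\varepsilon\in(0,1]$. With the remaining probability the search stays where it is.

This is a continuous counterpart of the $\varepsilon$-condition in [2, 4].

**Definition 3.2 (Model II: polar steps).** Let $S\subset\mathbb R^d$, $d\ge2$, be a closed ball or a convex polytope with non-empty interior, and let $f\in C^\infty(\mathbb R^d)$. Let $0<\gamma_t\le\Gamma_t$ and $\kappa_t\ge1$ be deterministic. The candidate is $Y_t=X_t+r_tU_t$, and it is rejected if it lies outside $S$.

The length $r_t\in[\gamma_t,\Gamma_t]$ is $\mathcal F_t$-measurable. The direction $U_t$ has a conditional density $q_t$ with respect to the uniform probability $\nu$ on the unit sphere, subject to two conditions.

- **(P1)** For each $\eta>0$ there is a constant $C_\eta$ such that every cap $\{u:|u-e|\le\eta\}$, $|e|=1$, has conditional probability at least $e^{-C_\eta\kappa_t}$.
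- **(P2)** $q_t(u)\le\kappa_tq_t(v)$ whenever $\nabla f(X_t)\cdot u>\nabla f(X_t)\cdot v$.

Any rule with $\varepsilon\le q_t\le\varepsilon^{-1}$ qualifies, with $\kappa_t=\varepsilon^{-2}$. Directions may therefore be steered by momentum, by a fitted model, or by an adversary.

**Definition 3.3 (GO-POLARS with cooling).** Fix a continuous, strictly decreasing $\varphi:[0,\pi]\to[0,\infty)$. In Model II take $r_t=\gamma_t=\Gamma_t$ and

$$q_t(u)\propto\varphi(\Theta)^{\kappa_t},$$

where $\Theta$ is the angle between $u$ and $-\nabla f(X_t)$. Where the gradient vanishes, take $q_t=1$.

This family includes von Mises–Fisher directions and, in the plane, symmetric Beta laws for the signed angle such as Beta(2,2). Condition (P2) is immediate. For (P1), each cap of radius $\eta$ has a part of measure at least some $c_\eta>0$ on which $\Theta\le\pi-c_\eta$. Its probability is thus at least $c_\eta(\varphi(\pi-c_\eta)/\varphi(0))^{\kappa_t}$.

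**Definition 3.4 (the landscape).** In Model I, a *link* is a pair $(x,y)\in N$. Its *cost* is $A(x,y)=(f(y)-f(x))_+$ and its *height* is $\max(f(x),f(y))$. The stationary set is

$$Z=\{x:\ f(y)\ge f(x)\text{ for all }y\in N(x)\}.$$

In Model II, every pair in $S$ is a link. Its cost $A(x,y)$ is the positive variation of $f$ along the segment from $x$ to $y$, and its height is the maximum of $f$ on that segment. The stationary set is

$$Z=\{x\in S:\ \nabla f(x)\cdot(y-x)\ge0\text{ for all }y\in S\}.$$

In both models $Z$ is closed, and

$$A(x,y)-A(y,x)=f(y)-f(x).\tag{3.1}$$

A compact subset of $S\setminus Z$ is called *regular*. A *chain* is a finite succession of links. Its cost is the sum of their costs, and its height is the largest of their heights. Let $H(x,y)$ be the infimum of the heights of chains from $x$ to $y$, and put

$$D(K)=\sup_{y\in S}\ \inf_{z\in K}\big(H(y,z)-f(y)\big).$$

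The *critical depth* is $d^*=D(S^*)$.

## 3.2 Local estimates at nearly constant temperature

**Definition 3.5.** Fix $S$, $f$, and the data $(\mu,N,\varepsilon)$ or $(C_\eta)$ of the model. Fix a function $\omega=\omega(\tau)$ tending to zero with $\tau$. Let $\mathcal C^-_\tau$ be the class of searches, with any starting point, such that for all $k$

$$T_k\le(1+\omega)\tau,\qquad\text{and in Model II}\quad\Gamma_k\le\omega,\quad\kappa_kT_k/\gamma_k\le\omega.$$

Let $\mathcal C_\tau$ be the subclass in which also $T_k\ge(1-\omega)\tau$ for all $k$.

Statements made "for small $\tau$" are uniform over the class concerned. Conditionally on its past at a stopping time, a search remains in its class. We use this fact in place of the Markov property.

To *force* a run of steps is to require that each direction lies in a prescribed cap and that each candidate is accepted. For Model II searches in $\mathcal C_\tau$ we have

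$$1\le\kappa_k\le o(1/\tau)\,r_k.\tag{3.2}$$

Hence a forced run of bounded total length takes $o(1/\tau)$ steps. For caps of a fixed radius, the product of the lower bounds (P1) along the run is $e^{-o(1/\tau)}$, however the lengths are chosen.

**Proposition 3.6 (following a chain).** *Take a chain of cost $A$ from $x$ to $y$, a neighbourhood $V$ of $y$, and $\delta>0$. There are a neighbourhood $V'$ of $x$ and $L=o(1/\tau)$ with the following property. For small $\tau$, every search in $\mathcal C_\tau$ started in $V'$ visits $V$ within $L$ steps with probability at least $e^{-(A+\delta)/\tau}$.*

*Proof.* It suffices to treat one link and then work backwards along the chain.

In Model I, shrink $V$ and choose $V'$ so that $V'\times V\subset N$ and $f$ varies by less than $\delta/4$ on each. One step succeeds with probability at least $\varepsilon\mu(V)e^{-(A+\delta/2)/T_0}$.

In Model II the cost is continuous, so we may assume that $y$ is interior and differs from $x$. Force the directions to lie within $\eta$ of $e=(y-x)/|y-x|$ until the total length first reaches $|y-x|$.

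The successive positions have the form $X_0+s_k(e+v_k)$, with $|v_k|\le\eta$ and $s_k\le\bar s:=|y-x|+\omega$. Each lies on the segment from $X_0$ to $X_0+\bar s(e+v_k)$. When $V'$, $\eta$ and $\omega$ are small, the latter point is close to $y$. So the run stays in $S$ by convexity, and it ends in $V$.

By uniform continuity of $\nabla f$, the positive increments of $f$ along the run sum to at most $A+\delta/2$. The acceptance probabilities and (3.2) now give the bound. □

The same construction gives **accessibility** for arbitrary positive temperatures: every non-empty open set is visited after any given time with positive probability. In Model II this requires only $\Gamma_t\to0$ and $\sum\gamma_t=\infty$. To see it, cover $S$ by finitely many of the sets $V'$ and begin forcing at a sufficiently late time.

**Proposition 3.7 (descent).** *Let $Q$ be regular.*

*(a) Every point of $Q$ is joined to a point outside $Q$ by a chain of cost zero.*

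*(b) For $\delta>0$ and small $\tau$, a search in $\mathcal C_\tau$ has its first $\lceil e^{\delta/\tau}\rceil$ positions in $Q$ with probability at most $\exp(-e^{\delta/(2\tau)})$.*

*(c) In Model I, the expected exit time from $Q$ is bounded uniformly over all searches.*

*Proof.* In Model I, openness of $N$, full support of $\mu$ and compactness give $b_0>0$ with

$$\mu\{y\in N(x):f(y)\le f(x)-b_0\}\ge b_0\qquad(x\in Q).$$

From any point of $Q$, a decrease of at least $b_0$ thus has probability at least $\varepsilon b_0$. At most $\Omega/b_0$ such decreases can occur in succession, and all three assertions follow.

In Model II, each $x\notin Z$ admits an interior point $y$ with $\nabla f(x)\cdot(y-x)<0$. Convexity, continuity and compactness then give $b_0>0$ and, for each $x\in Q$, a cap $G_x$ of radius $b_0$ such that

$$x+su\in S,\qquad\nabla f(x+su)\cdot u\le-b_0\qquad(u\in G_x,\ 0\le s\le b_0).\tag{3.3}$$

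Following these directions leaves $Q$ after a bounded total length, which proves (a). By (3.2), from any history the search leaves $Q$ within $o(1/\tau)$ steps with probability at least $e^{-o(1/\tau)}$. Repeated attempts give (b). □

The next estimate shows that steering gains nothing, at exponential order, by dividing a climb into many small moves.

**Proposition 3.8 (climbing).** *Let $Q$ be regular and $\delta>0$. For small $\tau$, every search in $\mathcal C^-_\tau$ and every level $\ell$ satisfy*

$$P\big(\exists k\ge1:\ X_1,\dots,X_{k-1}\in Q,\ f(X_k)\ge\ell\big)\le e^{(f(X_0)-\ell+\delta)/\tau}.$$

*Proof.* We may assume $f(X_0)<\ell\le\max f$. Put $\tau'=(1+\omega)\tau$ and $\zeta=\min\{k\ge1:X_k\notin Q\}$.

*Model I.* Call $k\in[1,\zeta]$ a record if $f(X_k)$ exceeds all earlier values. By Proposition 3.7(c), the conditional expected time remaining until $\zeta$ is always at most a constant $M$.

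While the running maximum is $v$, a step lands in $dy$, where $f(y)>v$, with probability at most $\varepsilon^{-1}e^{-(f(y)-v)/\tau'}\mu(dy)$. The law of the next record position is bounded by $M$ times this measure. Hence the joint law of the first $i$ record positions is bounded by

$$(M/\varepsilon)^i\,e^{-(f(y_i)-f(X_0))/\tau'}\,\mathbf 1\{f(y_1)<\dots<f(y_i)\}\,\mu(dy_1)\cdots\mu(dy_i).$$

By symmetry the indicator has integral at most $1/i!$. Summing over $i$ bounds the required probability by $e^{M/\varepsilon}e^{-(\ell-f(X_0))/\tau'}$.

*Model II.* Fix $\alpha\in(0,1)$. Suppose $X_k=x\in Q$, and drop the index $k$ from the parameters. Put

$$g=\nabla f(x),\qquad\Delta(u)=f(x+ru)-f(x),\qquad m=\inf_{G_x}q.$$

If $\Delta(u)>0$, then $g\cdot u>-Cr>-b_0$ for small $\tau$. Thus $q(u)\le\kappa m$ by (P2) and (3.3). We also have

$$\nu\{0<\Delta\le s\}\le Cs/r\qquad(s>0).\tag{3.4}$$

Indeed, $|g|\ge b_0$, and $\Delta(u)/r$ differs from $g\cdot u$ by $O(r)$ in the $C^1$ norm. If $s/r\le b_0/4$, the set in (3.4) lies in the band $|g\cdot u|\le|g|/2$. Within this band, $\Delta/r$ has derivative at least $b_0/2$ along each meridian from $-g/|g|$ to $g/|g|$. Integrating over meridians gives (3.4). For larger $s$ the bound is trivial.

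Count all uphill moves, but only those downhill moves that lie in $G_x$. This gives

$$\begin{aligned}E\big[e^{\alpha(f(X_{k+1})-f(x))/T}\mid\mathcal F_k\big]-1&\le\kappa m\int_{\Delta>0}e^{-(1-\alpha)\Delta/T}\,d\nu-m\,\nu(G_x)\big(1-e^{-\alpha b_0r/T}\big)\\&\le m\Big[\frac{C\kappa T}{(1-\alpha)r}-\nu(G_x)\big(1-e^{-\alpha b_0r/T}\big)\Big].\end{aligned}$$

The right side is non-positive for small $\tau$, since $T/r\le\kappa T/r\le\omega$. By Jensen's inequality, the expectation remains at most one when $T$ in the exponent is replaced by $\tau'\ge T$.

Hence $\exp(\alpha f(X_{k\wedge\zeta})/\tau')$, $k\ge1$, is a supermartingale. Also $f(X_1)\le f(X_0)+C\omega$. The maximal inequality, with $\alpha$ close enough to one, completes the proof. □

## 3.3 Occupation measures and their properties

**Proposition 3.9.** *Suppose that $\psi:S\to\mathbb R$ satisfies*

$$\psi(y)-\psi(x)\le A(x,y)\quad\text{for every link }(x,y).\tag{3.5}$$

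*Then $\psi$ is continuous, and $\psi(Z)$ is a compact set of Lebesgue measure zero. This applies in particular to $\psi=f$.*

*Proof.* See Appendix A. □

We now come to the central estimate. Write $\sigma_K=\min\{k\ge1:X_k\in K\}$.

**Proposition 3.10.** *Let $K\subset S$ be non-empty and open, and let $\delta>0$. For small $\tau$, every search in $\mathcal C_\tau$ satisfies*

$$E\,\sigma_K\le e^{(D(K)+\delta)/\tau}.\tag{3.6}$$

*If $X_0\in K$, it also satisfies*

$$E\sum_{0\le k<\sigma_K}e^{f(X_k)/\tau}\le e^{(f(X_0)+\delta)/\tau}.\tag{3.7}$$

*Proof.* Suppose that one of the bounds fails for a sequence of searches with $\tau=\tau_n\to0$. We may assume that their starting points $x_n$ converge to a point $x_\infty$.

After each visit to $K$, kill the search with probability $1/2$, using independent coins. Let $\rho_n(B)$ be the expected number of visits to $B$ while alive. Then $\rho_n(K)\le2$ and $\rho_n(\{x_n\})\ge1$. The left sides of (3.6) and (3.7) are at most $2\rho_n(S)$ and $2\int e^{f/\tau}d\rho_n$, respectively.

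*Step 1: a limiting profile.* Pass to a subsequence along which $\tau\log\rho_n(V)$ converges in $[-\infty,\infty]$ for every $V$ in a countable base of open sets. Let $w(x)$ be the infimum of these limits over base sets containing $x$. Then $w(x_\infty)\ge0$, and $w\le0$ on $K$.

Apply Proposition 3.6 to a link $(x,y)$ after each visit to $V'$. The search survives $L$ steps with probability at least $2^{-L}$, and each visit to $V$ is counted at most $L+1$ times. For any $\delta'>0$ this gives

$$\rho_n(V)\ge\frac{2^{-L}}{L+1}\,e^{-(A(x,y)+\delta')/\tau}\rho_n(V').$$

Since $L=o(1/\tau)$, we obtain $w(y)\ge w(x)-A(x,y)$. Any two points are joined by a chain, so $w$ is finite everywhere.

Put $\psi=f+w$. The last inequality for the reversed link, together with (3.1), shows that $\psi$ satisfies (3.5). Proposition 3.9 therefore applies. Finite coverings give, for every compact $B$,

$$\limsup_n\tau\log\int_Be^{f/\tau}d\rho_n\le\max_B\psi,\qquad\limsup_n\tau\log\rho_n(S)\le\max_S(\psi-f).\tag{3.8}$$

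*Step 2: balance across a slab.* Suppose that $\min\psi<s_1<s_2<\max\psi$ and that $[s_1,s_2]$ misses $\psi(Z)$. Set

$$B^-=\{\psi<s_1\},\qquad Q=\{s_1\le\psi\le s_2\},\qquad B^+=\{\psi>s_2\}.$$

We claim that

$$\psi(x_\infty)\ge s_1,\qquad H(y,z)\ge s_2\quad(y\in B^+,\ z\in B^-).\tag{3.9}$$

The set $Q$ is regular, and $\psi$ cannot increase along a chain of cost zero. By Proposition 3.7(a), every point outside $B^+$ is thus joined to $B^-$ at cost zero.

In Model I, let $\ell$ be the infimum of $f$ over points of $B^+$ that are linked to its complement. In Model II, let $\ell$ be the minimum of $f$ on the boundary of $B^+$ relative to $S$. Then:

- (i) Every chain from $B^+$ to $B^-$ has height at least $\ell$.
- (ii) Every step entering $B^+$ lands where $f\ge\ell-o(1)$.
- (iii) For each $\delta'>0$, some $y\in B^+$ with $f(y)\le\ell+\delta'$ is joined to $B^-$ at cost at most $\delta'$.

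The first two facts follow from the definition of $\ell$ and, in Model II, from $\Gamma_k\le\omega$. For (iii) in Model II, take $y$ close to a minimizing boundary point. In Model I, take a nearly minimizing $y$ linked to some $z\notin B^+$. Then $A(z,y)\ge\psi(y)-\psi(z)>0$, so $A(y,z)=0$.

Let $J^\uparrow$ count the passages from $B^-$ to $B^+$ completed while alive, and let $J^\downarrow$ count the reverse passages. They alternate, so

$$J^\downarrow\le J^\uparrow+\mathbf 1\{x_n\notin B^-\}.\tag{3.10}$$

An upward passage has a last visit to $B^-$, after which it stays in $Q$ until it enters $B^+$. By (ii), Proposition 3.8 and (3.8),

$$EJ^\uparrow\le\int_{B^-}e^{(f-\ell+o(1))/\tau}d\rho_n\le e^{(s_1-\ell+o(1))/\tau}.$$

For the reverse direction, apply Proposition 3.6 to the chain in (iii), with $V'\subset B^+$ and $V\subset B^-$. Each success completes a downward passage within $L$ steps, so

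$$EJ^\downarrow\ge\frac{2^{-L}}{L+1}\,e^{-2\delta'/\tau}\rho_n(V').$$

Here $w(y)>s_2-\ell-\delta'$, and $\delta'$ is arbitrary. Therefore $EJ^\downarrow\ge e^{(s_2-\ell-o(1))/\tau}$.

Since $s_2>s_1$, the upward count is negligible against the downward count. Taking expectations in (3.10) yields

$$e^{(s_2-\ell-o(1))/\tau}\le\mathbf 1\{x_n\notin B^-\}.$$

Thus $x_n\notin B^-$ for large $n$, and $s_2\le\ell$. With (i), this proves (3.9).

*Step 3: conclusion.* By Proposition 3.9, every non-empty open interval contains an interval $[s_1,s_2]$, $s_1<s_2$, that misses $\psi(Z)$.

If $\psi(x_\infty)<\max\psi$, choosing such an interval strictly between these numbers contradicts (3.9). So $\psi$ attains its maximum at $x_\infty$.

Now let $y\in S$ and $z\in K$, so that $\psi(z)\le f(z)\le H(y,z)$. If $H(y,z)<\psi(y)$, an interval strictly between these two numbers again contradicts (3.9). Hence $\psi-f\le D(K)$.

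Finally, if all $x_n$ lie in $K$, continuity gives $\max\psi=\psi(x_\infty)\le f(x_\infty)$. By (3.8), the bound that was assumed to fail holds for large $n$, a contradiction. □

These bounds concern total occupation. A steering rule could still try to time its excursions so that they are all in progress at one chosen moment. The next proposition limits the gain from doing so.

**Proposition 3.11.** *Let $f^*<a<b$, with $[a,b]$ disjoint from $f(Z)$. Put $K=\{f<a\}$ and let $\delta>0$. For small $\tau$ there are numbers $p_k\ge0$, independent of the search, with $\sum_{k\ge1}p_k\le e^{\delta/\tau}$ and*

$$E\big[e^{\min(f(X_k),b)/\tau};\ \sigma_K>k\big]\le p_k\,e^{f(X_0)/\tau}$$

*for every search in $\mathcal C_\tau$ started in $K$.*

*Proof.* Let $L=\lceil e^{\delta/(4\tau)}\rceil$ and $Q=\{a\le f\le b\}$. By Proposition 3.7(b), the probability that $L$ consecutive positions among $X_1,\dots,X_k$ lie in $Q$ is at most $k\exp(-e^{\delta/(8\tau)})$.

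Outside that event, $\sigma_K>k$ implies that at least $\lfloor k/L\rfloor$ of these positions have $f>b$. Consequently

$$\sum_{j=1}^ke^{f(X_j)/\tau}\ge\max(1,\lfloor k/L\rfloor)\,e^{\min(f(X_k),b)/\tau}\ge\frac k{2L}\,e^{\min(f(X_k),b)/\tau}.$$

Put $n=\lceil e^{(\Omega+1)/\tau}\rceil$. For $k\le n^2$, (3.7) allows the choice

$$p_k=\frac{2L\,e^{\delta/(4\tau)}}k+e^{\Omega/\tau}\,k\exp(-e^{\delta/(8\tau)}).$$

Since $D(K)\le\Omega$, (3.6) and repeated use of Markov's inequality give $P(\sigma_K>k)\le2^{-\lfloor k/n\rfloor}$. For $k>n^2$ we therefore take $p_k=e^{\Omega/\tau}2^{-\lfloor k/n\rfloor}$.

The harmonic terms sum to $O(\tau^{-1}e^{\delta/(2\tau)})$, and all the other terms sum to $o(1)$. □

## 3.4 Convergence criterion under steering

**Theorem 3.12.** *Let $(T_t)$ be non-increasing and tend to zero, with cooling constant $c$ as in (1.1). Consider any search in Model I, or any search in Model II with*

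$$\Gamma_t\to0,\qquad\sum_t\gamma_t=\infty,\qquad\kappa_tT_t/\gamma_t\to0.$$

*The following hold from every starting point.*

*(a) If $c>d^*$, then $f(X_t)\to f^*$ in probability.*

*(b) If $c<d^*$, then $P(\liminf_tf(X_t)>f^*)>0$.*

*(c) If $T_t\log t\to c\in(d^*,\infty)$, then for every $h>0$*

$$P(f(X_t)>f^*+h)\le t^{-h/c+o(1)}.$$

*If moreover $S$ is connected and $h<\min(c,\Omega)$, then*

$$\max_{t/2\le s\le t}P(f(X_s)>f^*+h)=t^{-h/c+o(1)}.$$

*Proof.* Let $t_j$ be the first time with $1/T_t\ge j$. Call $[t_j,t_{j+1})$ the $j$-th *epoch*; it may be empty.

For a suitable $\omega$, the search from any time $s\ge t_j$, given its past, belongs to $\mathcal C^-_{1/j}$. If $s$ is in epoch $j$, it also agrees up to time $t_{j+1}$ with a member of $\mathcal C_{1/j}$. To obtain that member, freeze the parameters at their last values in the epoch. Then continue with $q=\varepsilon\mathbf 1_{N(x)}$ in Model I, or with uniform directions in Model II, enlarging $C_\eta$ if necessary.

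*Excursions.* Fix $f^*<a<b'<b$ with $[a,b]$ disjoint from $f(Z)$. Put $K=\{f<a\}$ and $g_0=\frac12\min(b'-a,b-b')$. An excursion begins at $s$ if $X_s\in K$. It is in progress at $u>s$ if $X_{s+1},\dots,X_u\notin K$.

Apply Proposition 3.11 to $[a,b']$ and sum over starting times. For large $j$ and $t_j\le u\le t_{j+1}$,

$$P\big(\text{an excursion begun in }[t_j,u)\text{ is in progress at }u,\ f(X_u)\ge b'\big)\le e^{-g_0j}.\tag{3.11}$$

Suppose instead that an excursion is in progress at $t_{j+1}$ with $f<b'$. By Proposition 3.8, its conditional probability of exceeding $b$ between then and its end is at most $e^{-g_0j}$. This uses the class $\mathcal C^-_{1/j}$, so it holds however quickly the temperature later falls.

Let $G_s$ be the event that every excursion begun at or after $s$ has $f\le b$ from the end of its own epoch onwards, for as long as it is in progress. For these excursions the two preceding bounds also hold conditionally on $\mathcal F_s$. Summing over epochs gives, uniformly over histories,

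$$P(G_s^c\mid\mathcal F_s)\to0\qquad(s\to\infty).\tag{3.12}$$

*(a)* Choose $d^*<h'<h<c$. Then

$$\sum_j(t_{j+1}-t_j)e^{-hj}\ge\sum_te^{-h/T_t}=\infty,$$

so infinitely many epochs have length at least $e^{h'j}$. Since $D(K)\le d^*$, (3.6) shows that the probability of missing $K$ throughout such an epoch tends to zero. Almost surely, then, $K$ is visited at arbitrarily late times.

Fix $s$. Suppose that $G_s$ holds, that $K$ is visited in $[s,u]$, and that $f(X_u)>b$. The excursion in progress at $u$ must then have begun in the epoch containing $u$. By (3.11),

$$\limsup_{u\to\infty}P(f(X_u)>b)\le P(G_s^c).$$

Let $s\to\infty$ and use (3.12). By Proposition 3.9, $b$ can be taken arbitrarily close to $f^*$.

*(b)* Choose $y$ with $H_y:=\inf_{z\in S^*}H(y,z)>f(y)+c$. Choose the levels above, and two more, so that

$$f(y)<a<b'<b<\ell<\ell'<H_y,\qquad\ell-a>c.$$

Fix $h\in(c,\ell-a)$. By (3.7), an excursion begun at a late time $s$ in epoch $j$ reaches level $\ell$ by time $t_{j+1}$ with conditional probability at most $e^{-hj}\le e^he^{-h/T_s}$. This is summable in $s$.

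Combine this with (3.12). For all large $s$, on the event $X_s\in K$, there is conditional probability at least $1/2$ that $f(X_u)<\ell$ for all $u\ge s$.

Let $V\subset K$ be a neighbourhood of $y$ on which $H(y,\cdot)<a$. By accessibility, with positive probability the search visits $V$ at such a time and then stays below $\ell$. On this event $H(y,X_u)\le\ell'$ at all later times; in Model II we use the fact that late steps are short.

Every point sufficiently close to $S^*$ has a link to $S^*$ of height below $\ell'$. Since $\ell'<H_y$, the search stays outside a neighbourhood of $S^*$ from then on. This proves (b).

*(c)* Normalize $f^*=0$ and put $\tau=T_t$. On $[t/2,t]$ the search agrees with a member of $\mathcal C_\tau$, for a suitable $\omega$. For $a\ge0$ define

$$\Phi(a)=\limsup_{t\to\infty}T_t\log E\,e^{\min(f(X_t),a)/T_t}.$$

This function is non-decreasing and 1-Lipschitz, and $\Phi(0)=0$.

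Let $0<a<b$, with $[a,b]$ disjoint from $f(Z)$, and put $K=\{f<a\}$. By (3.6) and $c>d^*$, the probability of missing $K$ throughout $[t/2,t]$ is eventually at most $2^{-t^\eta}$ for some $\eta>0$. Decompose according to the last visit to $K$ and apply Proposition 3.11:

$$E\,e^{\min(f(X_t),b)/\tau}\le(1+e^{\delta/\tau})\max_{t/2\le s\le t}E\,e^{\min(f(X_s),a)/\tau}+o(1).$$

Here $T_s/\tau\to1$ uniformly, and $\delta$ is arbitrary. Hence $\Phi(b)=\Phi(a)$.

Thus $\Phi$ is locally constant outside the closed null set $f(Z)$. Being Lipschitz, it vanishes identically. Markov's inequality gives the upper bound.

For the lower bound take $K=\{f>h\}$. Since $S$ is connected, any point is joined to $K$ by a chain of arbitrarily short links. Stopping the chain when it first enters $K$ shows that $D(K)\le h$.

Choose $\delta>0$ with $h+2\delta<c$. A block of $n=\lceil e^{(h+2\delta)/\tau}\rceil$ steps fits inside $[t/2,t]$. By (3.6), it contains a visit to $K$ with probability at least $1/2$. Some time $s$ in the block therefore has $P(X_s\in K)\ge1/(2n)$. Let $\delta\to0$. □

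To summarize, admissible steering changes neither the critical cooling constant nor, in the range stated in (c), the error exponent. The theorem also gives schedules that require no knowledge of the objective. For example,

$$T_t=(\log(t+3))^{-1/2},\qquad\gamma_t=(\log(t+3))^{-1/4},\qquad\kappa_t=\text{constant}$$

make GO-POLARS converge for every smooth objective on a convex polytope or a ball.

# Chapter 4. Examples of Failure and the Critical Step Size

Throughout this chapter the search is GO-POLARS as in Definition 3.3, with $\gamma_t\to0$ and $\sum\gamma_t=\infty$. The temperatures are arbitrary positive numbers unless stated otherwise. Put

$$\beta_t=\kappa_t/\gamma_t,$$

and note that $\beta_t\to\infty$.

## 4.1 Behavior with very short steps

Gao [2] observed numerically that orientation slows the escape from a local minimum. The following estimate quantifies this effect at every temperature.

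**Proposition 4.1.** *There is $z_0>0$, depending only on $\varphi$ and $d$, with the following property. Let $f$ be a positive multiple of a smooth function $F$. Let $Q$ be a compact subset of the interior of $S$ on which $0<|\nabla F|\le\Lambda$. Then there is $m_Q>0$ such that, for large $t$ and on the event $X_t\in Q$,*

$$E\big[e^{\lambda(F(X_{t+1})-F(X_t))}\mid\mathcal F_t\big]\le e^{-m_Q\lambda\gamma_t}\qquad(0\le\lambda\le z_0\beta_t/\Lambda).$$

*In particular, the conditional mean increment of $F$ is at most $-m_Q\gamma_t$.*

*Proof.* We first find $m,z_0>0$ such that the angular law of concentration $\kappa$ satisfies

$$E\,e^{-z\kappa\cos\Theta}\le e^{-mz\kappa}\qquad(\kappa\ge1,\ 0\le z\le z_0).\tag{4.1}$$

Define $c_1>0$ by $e^{-2c_1}=\varphi(\pi/3)/\varphi(\pi/6)$. Then $P(\Theta>\pi/3)\le Ce^{-2c_1\kappa}$. For $\kappa$ above some $\kappa_*$, it follows that

$$E\,e^{-c_1\kappa\cos\Theta}\le e^{-c_1\kappa/2}+Ce^{-c_1\kappa}\le e^{-c_1\kappa/4}.$$

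For these $\kappa$, Jensen's inequality gives (4.1) with $m=1/4$ and $z\le c_1$.

For $1\le\kappa\le\kappa_*$, pairing $u$ with $-u$ shows that $E\cos\Theta>0$. By compactness this mean is at least some $2m_1>0$. Hoeffding's lemma bounds the left side of (4.1) by $\exp(-2m_1z\kappa+z^2\kappa^2/2)$, which is at most $e^{-m_1z\kappa}$ for $z\le2m_1/\kappa_*$. This proves (4.1).

For large $t$, candidates from $Q$ lie in $S$. Rejection can then only replace a positive increment by zero. Moreover,

$$F(Y_t)-F(X_t)\le-\gamma_t|\nabla F(X_t)|\cos\Theta+C\gamma_t^2.$$

Apply (4.1) with $z=\lambda|\nabla F(X_t)|/\beta_t$, and take $m_Q=\frac m2\min_Q|\nabla F|$. The last assertion follows from Jensen's inequality. □

**Theorem 4.2.** *Suppose that $\beta_t/\log t\to\infty$. Suppose that some component $W$ of a sublevel set $\{x\in S:f(x)<\ell\}$ contains no global minimizer and has its closure in the interior of $S$. Then, for every temperature sequence and every starting point,*

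$$P\big(\liminf_tf(X_t)>f^*\big)>0.$$

*Proof.* The infimum of $f$ on $W$ is attained in $W$, so it exceeds $f^*$. By Sard's theorem, choose $\min_Wf<a<b<\ell$ so that the compact set $Q=W\cap\{a\le f\le b\}$ contains no critical point. Apply Proposition 4.1 with $F=f$, and put $\lambda_s=(z_0/\Lambda)\inf_{t\ge s}\beta_t$.

Let $s$ be large and $X_s\in W\cap\{f<a\}$. Then $f(X_{s+1})\le(a+b)/2$, and $e^{\lambda_sf(X_t)}$ is subsequently a supermartingale while the search remains in $Q$. The probability of exceeding $b$ before returning below $a$ is therefore at most $e^{-\lambda_s(b-a)/2}$.

These bounds are summable, because $\lambda_s/\log s\to\infty$. Late steps are too short to leave $W$ without first exceeding $b$. By accessibility, the search has positive probability of entering $W\cap\{f<a\}$ at a late time and remaining in $W$ forever. □

The theorem applies, for instance, to the usual stochastic approximation steps $\gamma_t=(t+1)^{-p}$ with $0<p\le1$.

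## 4.2 Behavior at the critical step size

At the critical scale the search can still move between wells, but it may prefer a wide well to a deeper one.

**Theorem 4.3.** *Suppose there are constants $\theta_0,C_0>0$ such that, for all large $t$,*

$$\beta_tT_t\ge\theta_0,\qquad\beta_t\le C_0\log t,\qquad\tfrac12\le\beta_s/\beta_t\le2\quad(t/2\le s\le t).$$

*Then there are a smooth function $F$ and $\alpha_0>0$ such that, for $f=\alpha F$ with $0<\alpha\le\alpha_0$,*

$$P\big(f(X_t)\ge f^*+\alpha\big)\to1$$

*from every starting point, including a global minimizer.*

*Proof.* Place the origin in the interior of $S$. Let $p(x)=\inf\{s>0:x\in sS\}$ be the gauge of $S$, let $\Lambda$ be its Lipschitz constant, and let $R=\max_S|x|$. Put

$$\eta=\frac1{14R\Lambda},\qquad C_1=14R(C_\eta+1).$$

Choose $\xi\in(0,1/20)$ so small that

$$2C_0C_1\xi<1,\qquad2C_1\xi<\frac{z_0}{10\Lambda}.\tag{4.2}$$

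Mollifying $p$ gives a smooth convex $F_0\ge0$ with $|F_0-p|\le\xi$ and $|\nabla F_0|\le\Lambda$. The compact set $W=\{F_0\le1-2\xi\}$ lies in the interior of $S$. Let $F$ be any smooth function that equals $F_0$ near $W$ and has $\min_SF\le-1$. Set $\alpha_0=\theta_0/\max_S|\nabla F|$.

The set $Q=\{1/4\le F_0\le1-2\xi\}$ contains no critical point, since $F_0$ is convex and $F_0(0)<1/4$. Fix a large $t$, and write $\beta=\beta_t$ and $\lambda=z_0\beta/(2\Lambda)$. During $[t/2,t]$ we have $\gamma_s\ge1/(2\beta)$, and $e^{\lambda F_0(X_s)}$ is a supermartingale while the search is in $Q$.

*Entering the wide well.* Start from any $x\in S$ with $F_0(x)>1-4\xi$. Force the directions to lie within $\eta$ of $-x/|x|$ until the total length first reaches $6\xi|x|$.

For large $t$ the total length is at most $7\xi R$, and the endpoint is within $\xi/\Lambda$ of $(1-6\xi)x$. On that ball $p\le1-5\xi$, so $F_0\le1-4\xi$. The run stays in $S$ by convexity, as in Proposition 3.6.

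The step at time $s$ succeeds with probability at least

$$\exp\big(-C_\eta\kappa_s-\theta_0\gamma_s/T_s\big)\ge\exp\big(-(C_\eta+1)\beta_s\gamma_s\big).$$

The whole run therefore has probability at least $e^{-C_1\xi\beta}$, and it takes $O(\beta)$ steps.

*Descending it.* From a point of $Q$ with $F_0\le1-4\xi$, the mean drift in Proposition 4.1 gives an expected exit time of $O(\beta)$. The probability of leaving through the upper level is at most $e^{-2\xi\lambda}$, which tends to zero.

Combining the two stages, from any history the search reaches $\{F_0<1/4\}$ within $O(\beta)$ steps with probability at least $\frac12e^{-C_1\xi\beta}$. Put $n=\lceil e^{2C_1\xi\beta}\rceil$. By (4.2), $n\le t/2$ for large $t$. Repeated attempts show that $\{F_0<1/4\}$ is visited during $[t-n,t]$ with probability tending to one.

*Staying in it.* Each departure from $\{F_0<1/4\}$ lands below level $3/10$. It then reaches level $1/2$, before returning and by time $t$, with probability at most $e^{-\lambda/5}$. There are at most $n$ departures, and $ne^{-\lambda/5}\to0$ by (4.2).

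Hence $P(F_0(X_t)\le1/2)\to1$. On that event $f(X_t)\ge0$, whereas $f^*\le-\alpha$. □

**Corollary 4.4 (the threshold).** *Consider GO-POLARS with $\gamma_t\to0$, $\sum\gamma_t=\infty$, and a non-increasing schedule satisfying $T_t\log t\to c\in(0,\infty)$. Suppose that*

$$\theta=\lim_t\kappa_tT_t/\gamma_t\in[0,\infty]$$

*exists. Then $f(X_t)\to f^*$ in probability for every smooth $f$ with $d^*<c$ if and only if $\theta=0$.*

*Proof.* If $\theta=0$, apply Theorem 3.12(a).

If $0<\theta<\infty$, then $\beta_t\sim(\theta/c)\log t$, so Theorem 4.3 applies. The critical depth of $\alpha F$ is proportional to $\alpha$, and it is below $c$ when $\alpha$ is small.

If $\theta=\infty$, then $\beta_t/\log t\to\infty$. Apply Theorem 4.2 to a small positive multiple of any smooth function with a non-global well in the interior. □

# Chapter 5. Conclusions and Future Studies

## 5.1 Achievements

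We have shown that Hajek's threshold survives in continuous space without detailed balance, without the Markov property, and without any requirement that the proposal rule settle down. With fixed neighbourhoods and densities bounded above and below, continuity of the objective is enough.

For GO-POLARS on smooth objectives, with vanishing and non-summable steps, the results locate the trade-off between exploration and exploitation raised in [2]. Under logarithmic cooling, the temperature should lie in the window

$$\frac{d^*}{\log t}\ <\ T_t\ \ll\ \frac{\gamma_t}{\kappa_t}.$$

The lower edge is the classical one, understood as $c>d^*$. The upper edge is created by the orientation. Once the temperature reaches it, the width of a well can outweigh its depth.

## 5.2 Limitations and Further Study

The borderline case $c=d^*$, which Hajek settled on finite spaces, is not decided here. Our estimates are asymptotic and of exponential order. They leave room for steering to improve prefactors, dependence on dimension, and performance over short runs. The lower bound in Theorem 3.12(c) concerns the worst time in $[t/2,t]$, not each individual time.

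Model II assumes a smooth objective and vanishing steps. Steps of one constant length, drawn on a sphere, belong to neither model. The necessity in Corollary 4.4 is a statement over all objectives, and particular objectives may tolerate shorter steps. It also assumes $\kappa_t\ge1$, so orientation that fades with time remains to be studied.

# Appendix A. Proof of Proposition 3.9

**Model I.** For linked points, (3.5) gives $|\psi(x)-\psi(y)|\le|f(x)-f(y)|$, so $\psi$ is continuous. Cover $S$ by finitely many open sets $V$ with $V\times V\subset N$. Two points of $Z\cap V$ have the same value of $f$, by the definition of $Z$, and hence the same value of $\psi$. Thus $\psi(Z)$ is finite.

**Model II.** By (3.5), $\psi$ is Lipschitz. Polygonal approximation shows that every smooth curve $\chi:[0,1]\to S$ satisfies

$$|\psi(\chi(1))-\psi(\chi(0))|\le\int_0^1|(f\circ\chi)'(s)|\,ds.\tag{A.1}$$

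We claim that, for every smooth submanifold $M$ of $\mathbb R^d$ contained in $S$, the function $\psi$ maps the critical set of $f|_M$ to a null set. We argue by induction on $m=\dim M$. If $m=0$, then $M$ is countable. Otherwise work in one of countably many charts, and split the critical points into two kinds.

Suppose first that some derivative of $f|_M$ of positive order is non-zero at the critical point $x$. Consider the least such order, which is at least two. Some partial derivative $h$ of one order lower then has $h(x)=0$ and $\nabla h(x)\ne0$. So $x$ lies on the hypersurface $\{h=0,\ \nabla h\ne0\}$, and it is critical for the restriction of $f$ to that hypersurface. There are countably many such hypersurfaces, and the induction hypothesis applies to each.

At the remaining critical points $x$, all derivatives of positive order vanish. On a compact cube in the chart, Taylor's theorem and (A.1) give

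$$|\psi(y)-\psi(x)|\le C|y-x|^{m+1},$$

uniformly over these $x$. Divide the cube into $n^m$ equal cubes. The image of these points is covered by at most $n^m$ intervals of length $O(n^{-m-1})$, so it is null. This proves the claim.

Finally, $S$ is a finite union of smooth manifolds: the relatively open faces of the polytope, or the open ball and its boundary. A point $x\in Z$ minimizes $y\mapsto\nabla f(x)\cdot y$ over $S$. It is therefore critical for $f$ on the manifold that contains it. Hence $\psi(Z)$ is null, and it is compact because $Z$ is. □
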